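# An iterative optimal stopping method for Feller processes on compact spaces with unbounded and non-convex operators, with applications to min–max impulse operators and infinite activity perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $\min\{aw-\mathcal Aw-\mathsf Fw,\ w-\mathsf Gw\}=0$, where $\mathcal A$ is a Feller generator. Dai and Menoukeu-Pamen solved it for monotone convex operators $\mathsf F,\mathsf G$ on bounded continuous functions. On a compact or compactified state space, and with positive effective discount, we remove both convexity assumptions and allow $\mathsf F$ to be unbounded. We assume that $\mathcal A+\mathsf F$ obeys a maximum principle and is uniformly continuous along test functions, and that $\mathsf G$ is monotone and nonexpansive with a strict supersolution. The equation is then well posed if comparison holds without the obstacle and $\mathsf G$ has no free loop. Neither condition can be weakened, in the sense of Theorem 2.2. The first holds when $\mathsf F$ is Lipschitz relative to $\mathcal A$ with bound below one, and this threshold is sharp. If $\mathsf F$ has monotone bounded approximations, the solution is a uniform limit of iterated stopping problems for the unperturbed process. This covers jumps of infinite activity. The earlier theorem follows as a corollary.

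Optimal stopping; Feller process; Viscosity solutions; Quasi-variational inequality; Comparison principle.

## 1. Introduction

Bensoussan and Lions [3] solved the quasi-variational inequality of impulse control by freezing its obstacle and solving one stopping problem after another. Hanouzet and Joly [4] obtained geometric convergence from convexity, and Robin [5] treated Markov processes. Our starting point is [1], where $X$ is a Feller process on a locally compact separable metric space $\mathsf E$, with generator $\mathcal A$, and the equation is

$$\min\{aw-\mathcal Aw-\mathsf Fw,\ w-\mathsf Gw\}=0. \tag{1.1}$$

The authors of [1] take $a>0$ and monotone convex maps $\mathsf F,\mathsf G:\mathcal C_b(\mathsf E)\to\mathcal C_b(\mathsf E)$, and set

$$\mathcal T_{\mathsf F,\mathsf G}u(x):=\sup_\tau \mathbf E^x\Big[\int_0^\tau e^{-as}\mathsf Fu(X(s))\,ds+e^{-a\tau}\mathsf Gu(X(\tau))\Big].$$

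They assume that, for some $w_+\in\mathcal C_b(\mathsf E)$ and $\kappa>0$, all $u$ and all constants $c\ge0$,

$$\mathsf F(u+c)\le \mathsf Fu+p_1c,\qquad \mathsf G(u+c)\le \mathsf Gu+p_2c,\qquad \mathcal T_{\mathsf F,\mathsf G}w_+\le w_+-\kappa, \tag{1.2}$$

where $p_1\in[0,a]$, $p_2\in[0,1]$ and $\min\{p_1/a,p_2\}<1$. Their Theorems 2.3 and 2.4 show that $\mathcal T_{\mathsf F,\mathsf G}$ has exactly one fixed point, which is the unique viscosity solution of (1.1).

Two hypotheses limit that result. Since $\mathsf F$ must act on all of $\mathcal C_b(\mathsf E)$, controlled drifts and jumps of infinite activity are excluded; see [1, Remark 4.1]. Convexity excludes min–max operators.

We remove both hypotheses on a compact space, such as the one-point compactification of $\mathsf E$. Assumptions 2.1 and 2.2 below keep a maximum principle with positive discount, a continuity condition on $\mathsf F$, and a monotone nonexpansive $\mathsf G$ with a strict supersolution. Under them we prove the following.

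- If comparison holds for the equation *without obstacle*, for all source terms, and $\mathsf G$ has *no free loop*, then (1.1) satisfies comparison and has a unique continuous solution (Theorem 2.1). The first condition does not involve $\mathsf G$, and the second involves nothing else.
- The first condition is necessary for comparison with all source terms and constant obstacles. On a metrisable space, the second is necessary for comparison with all Feller processes and all translates of $\mathsf G$ (Theorem 2.2).
- The first condition holds for every Feller generator if $\mathsf F$ is relatively Lipschitz with bound $b<1$. It can fail for $b=1$ (Proposition 2.1 and Remark 2.2).
- Iterated stopping for $X$ converges uniformly when $\mathsf F$ is replaced by monotone bounded approximations that are refined slowly enough (Theorem 2.3). Stationary schemes converge geometrically under a Lipschitz condition and a condition on $\mathsf G$ weaker than convexity (Theorem 2.4).

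Corollary 2.1 recovers [1, Theorems 2.3 and 2.4] in full, on $\mathcal C_b(\mathsf E)$. It also shows that $\mathsf F$ need not be convex there when $p_1<a$.

Other results on (1.1) mostly concern explicit operators. Comparison is proved in [6] for second order equations and in [7] for controlled jump diffusions, by doubling variables and taking convex combinations with a strict supersolution. Error estimates appear in [8]. The author of [9] allows a non-convex, non-local driver for a diffusion with Lipschitz coefficients and the usual intervention operator. Conditions that exclude free loops are classical for switching games [10, 11], and ours is an abstract form of them. The verification theorem of [12] assumes comparison for the quasi-variational inequality. The recent abstract theory in [13] requires a discount operator of spectral radius below one, which an intervention operator commuting with constants does not admit.

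Several of our tools are borrowed. Viscosity solutions for abstract operators, and the use of a large resolvent parameter, are developed in [14]. We use Perron's method [15], half-relaxed limits [16], and the continuation argument for relatively bounded perturbations [17, 18]. Freezing a jump term of finite activity comes from [19], and truncating small jumps is standard [20]. The main new step is Lemma 2.4, which derives a pointwise maximum principle for obstacle problems from comparison without obstacle. It replaces the doubling of variables, which is unavailable for a general generator. Unlike [7, 9], we treat only bounded data.

Section 2 contains the general theory. Section 3 deals with impulse operators and Section 4 with perturbations. Our notation is as follows.

- $\mathsf K$ is a compact Hausdorff space, and $\|\cdot\|$ is the supremum norm.
- $USC(\mathsf K)$ and $LSC(\mathsf K)$ are the *bounded* upper and lower semicontinuous functions. The semicontinuous envelopes of $u$ are $u^*$ and $u_*$.
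- $\phi$ *touches $u$ from above at $x$* if $\phi\ge u$ on $\mathsf K$ and $\phi(x)=u(x)$. Touching from below is defined symmetrically.

## 2. Problem formulation and main theorems

Let $\{\mathcal P_t\}$ be a strongly continuous semigroup of positive operators on $\mathcal C(\mathsf K)$ with $\mathcal P_t1=1$. Let $\mathcal A$ be its generator, restricted to a core $\mathcal D$ that contains the constants.

For a Feller process on $\mathsf E$, take $\mathsf K=\mathsf E$ if $\mathsf E$ is compact. Otherwise add an absorbing point at infinity. Then $\mathcal C(\mathsf K)$ consists of the continuous functions with a limit at infinity, and $\mathcal D$ is the test class of [1]. Viscosity inequalities will be imposed at every point of $\mathsf K$.

Given $\mathsf F:\mathcal D\to\mathcal C(\mathsf K)$ and $\mathsf G:\mathcal C(\mathsf K)\to\mathcal C(\mathsf K)$, put $\mathcal N\phi:=a\phi-\mathcal A\phi-\mathsf F\phi$. Equation (1.1) becomes

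$$\min\{\mathcal Nw,\ w-\mathsf Gw\}=0. \tag{2.1}$$

**Definition 2.1.** An operator $\mathcal N:\mathcal D\to\mathcal C(\mathsf K)$ is *proper*, with constant $\delta>0$, if:

(i) $\mathcal N\phi(x)-\mathcal N\psi(x)\ge\delta(\phi-\psi)(x)$ whenever $\phi-\psi$ has a nonnegative global maximum at $x$;

(ii) for every $\chi\in\mathcal D$,
$$\omega_\chi(t):=\sup\{\|\mathcal N(\phi+s\chi)-\mathcal N\phi\|:\ \phi\in\mathcal D,\ |s|\le t\}\to0\quad\text{as }t\downarrow0.$$

**Assumption 2.1.** *$\mathcal N$ is proper.*

**Assumption 2.2.** *$\mathsf G$ is monotone, $\mathsf G(u+c)\le\mathsf Gu+c$ for constants $c\ge0$, and $\mathsf Gw_+\le w_+-\kappa$ for some $w_+\in\mathcal C(\mathsf K)$ and $\kappa>0$.*

Such a $\mathsf G$ is nonexpansive, so after decreasing $\kappa$ we may take $w_+\in\mathcal D$. For $u\in USC(\mathsf K)$ and $v\in LSC(\mathsf K)$ define

$$\mathsf G^*u:=\inf\{\mathsf G\xi:\xi\in\mathcal C(\mathsf K),\ \xi\ge u\},\qquad \mathsf G_*v:=\sup\{\mathsf G\xi:\xi\in\mathcal C(\mathsf K),\ \xi\le v\}.$$

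**Definition 2.2.** Let $u\in USC(\mathsf K)$ and $v\in LSC(\mathsf K)$. We write $\mathcal Nu\le f$ if $\mathcal N\phi(x)\le f(x)$ whenever $\phi\in\mathcal D$ touches $u$ from above at $x$. We define $\mathcal Nv\ge f$ symmetrically.

The function $u$ is a *subsolution* of (2.1) if $\mathcal N\phi(x)\le0$ whenever $\phi\in\mathcal D$ touches $u$ from above at a point $x$ with $u(x)>\mathsf G^*u(x)$. The function $v$ is a *supersolution* if $\mathcal Nv\ge0$ and $v\ge\mathsf G_*v$. A *viscosity solution* is a continuous function that is both. *Comparison holds* if every subsolution lies below every supersolution.

It is equivalent to require $v\ge\mathsf G_*v$ only at touching points, as in [1]. Indeed, suppose $v<\mathsf G\xi$ somewhere, with $\xi\le v$ continuous. If $\phi\in\mathcal D$ is close enough to $\mathsf G\xi$, the same inequality holds at a minimum point of $v-\phi$.

**Definition 2.3.**

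(i) $\mathcal N$ has the *comparison property* if, for every $f\in\mathcal C(\mathsf K)$, the inequalities $\mathcal Nu\le f$ and $\mathcal Nv\ge f$ imply $u\le v$.

(ii) A *free loop* of $\mathsf G$ is a pair $u\in USC(\mathsf K)$, $v\in LSC(\mathsf K)$ such that
$$v\ge\mathsf G_*v,\qquad m:=\max(u-v)>0,\qquad u\le\mathsf G^*u\ \text{ on }L:=\{u-v=m\}.$$

Proposition 3.1 explains the name. A constant operator $\mathsf G\equiv g$ has no free loop, since $u\le g\le v$ on $L$ is impossible.

We recall one result on optimal stopping.

**Theorem A** ([1, Theorem 2.1]; see also [2]). *Let $X$ be a Feller process on $\mathsf E$, $a>0$ and $f,g\in\mathcal C_b(\mathsf E)$. Then*
$$x\mapsto\sup_\tau \mathbf E^x\Big[\int_0^\tau e^{-as}f(X(s))\,ds+e^{-a\tau}g(X(\tau))\Big]$$
*is the only viscosity solution in $\mathcal C_b(\mathsf E)$ of $\min\{aw-\mathcal Aw-f,\ w-g\}=0$. The test functions are sums of a constant and an element of a core.*

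Two topological facts will be used often.

- **(T1)** If $O$ is open and $x\in O$, there is $\chi\in\mathcal D$ with $\chi(x)=0$ and $\chi\ge1$ outside $O$. This follows from Urysohn's lemma and the density of $\mathcal D$.
- **(T2)** If $u\le v$ with $u\in USC(\mathsf K)$ and $v\in LSC(\mathsf K)$, some continuous function lies between them. This is the Katětov–Tong theorem [21].

By Definition 2.1(i), classical inequalities for functions in $\mathcal D$ imply the viscosity ones, and $\mathcal N(\phi+c)\ge\mathcal N\phi+\delta c$ for $c\ge0$. Hence, for $t,c\ge0$ and $\chi\in\mathcal D$,

$$\mathcal Nv\ge f\quad\Longrightarrow\quad \mathcal N(v+t\chi+c)\ge f-\omega_\chi(t)+\delta c. \tag{2.2}$$

This holds at each touching point separately, as does its analogue for subsolutions.

### 2.1. Viscosity solution

Assumptions 2.1 and 2.2 are in force in this subsection. We first put the failure of a viscosity inequality in a form that survives small perturbations.

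**Lemma 2.1.**

*(i) If $u\in USC(\mathsf K)$ is not a subsolution, there are $\psi\in\mathcal D$, a continuous $\xi\ge u$ and $\eta>0$ such that*
$$\max(u-\psi)=0,\qquad \min\{\mathcal N\psi,\ \psi-\mathsf G\xi\}>\eta\ \text{ on }\{\xi>\psi-\eta\}.$$

*(ii) If $v\in LSC(\mathsf K)$ does not satisfy $\mathcal Nv\ge0$, there are $\psi\in\mathcal D$, a continuous $\xi\le v$ and $\eta>0$ such that*
$$\max(\psi-v)=0,\qquad \mathcal N\psi<-\eta\ \text{ on }\{\xi<\psi+\eta\}.$$

*Proof.* (i) There are $\phi\in\mathcal D$ touching $u$ from above at some $x$, and a continuous $\xi\ge u$, with $\mathcal N\phi(x)>0$ and $\phi(x)>\mathsf G\xi(x)$. Replacing $\xi$ by $\min\{\xi,\phi\}$, assume $\xi\le\phi$. For some $\varepsilon>0$, both $\mathcal N\phi$ and $\phi-\mathsf G\xi$ exceed $2\varepsilon$ on an open set $O\ni x$.

Take $\chi$ from (T1) and set $\psi:=\phi+t\chi+c$, where $c:=\max(u-\phi-t\chi)\ge0$. For small $t>0$ we have $\psi\ge\phi-\varepsilon$ and $\mathcal N\psi\ge\mathcal N\phi-\varepsilon$. Outside $O$ we have $\psi\ge\xi+t$. Thus $\eta:=\min\{\varepsilon,t\}$ works.

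(ii) Argue in the same way, with $\xi:=\phi$ and $\psi:=\phi-t\chi-\max(\phi-t\chi-v)$. ∎

**Lemma 2.2.** *Equation (2.1) has a largest subsolution $W$, and $W_*$ is a supersolution.*

*Proof.* Choose $C>0$ with $\mathcal N(-C)\le0<\mathcal N(w_++C)$. Then $-C$ is a subsolution. Every subsolution $u$ lies below $w_++C$. Otherwise some $\phi=w_++C'$ with $C'>C$ touches $u$ from above, while $\mathcal N\phi>0$ and $\phi>\mathsf G\phi\ge\mathsf G^*u$.

Let $W$ be the upper semicontinuous envelope of the supremum of all subsolutions. Suppose that it is not a subsolution, and take $\psi,\xi,\eta$ from Lemma 2.1(i). Choose $\varepsilon\in(0,\eta)$ with $\omega_1(\varepsilon)<\eta$. Some subsolution $u$ has $M:=\max(u-\psi)\in(-\varepsilon,0]$, attained at a point $y$. Then $\xi(y)\ge u(y)>\psi(y)-\eta$. Consequently
$$\mathcal N(\psi+M)(y)>0,\qquad u(y)>\mathsf G\xi(y)\ge\mathsf G^*u(y),$$
a contradiction. So $W$ is the largest subsolution.

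If $\xi\le W_*$ is continuous, then $\max\{W,\mathsf G\xi\}$ is a subsolution, because $\mathsf G\xi\le\mathsf G^*W$. Hence $\mathsf G\xi\le W$, and so $\mathsf G\xi\le W_*$. This gives $W_*\ge\mathsf G_*W_*$.

Suppose finally that $\mathcal NW_*\ge0$ fails. Take $\psi,\xi,\eta$ from Lemma 2.1(ii) and $\varepsilon$ as above. Wherever $\psi+\varepsilon>W$, we have $\xi<\psi+\eta$ and therefore $\mathcal N(\psi+\varepsilon)<0$. Thus $\max\{W,\psi+\varepsilon\}$ is a subsolution. It follows that $\psi+\varepsilon\le W_*$, which contradicts $\max(\psi-W_*)=0$. ∎

**Lemma 2.3.** *If $\mathcal N$ has the comparison property, so does $\lambda+\mathcal N$ for every $\lambda\ge0$.*

*Proof.* The operator $\lambda+\mathcal N$ is proper with constant $\lambda+\delta$. By iteration it is therefore enough to treat $\lambda<\delta$.

Fix $f\in\mathcal C(\mathsf K)$ and a constant $C$ with $\mathcal N(-C)\le f$. Apply Lemma 2.2 to $\mathcal N-f$ and $\mathsf G\equiv-C$. We obtain $W\ge-C$ with $\mathcal NW_*\ge f$. A function touching $W$ from above at a point where $W=-C$ also touches the constant $-C$ there. Hence $\mathcal NW\le f$ everywhere. By the comparison property, $\mathcal Sf:=W$ is continuous. By (2.2) and the comparison property, $\|\mathcal Sf-\mathcal Sf'\|\le\|f-f'\|/\delta$.

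The contraction principle now gives $w=\mathcal S(f-\lambda w)$. If $(\lambda+\mathcal N)u\le f$, then $\mathcal N\max\{u,w\}\le f-\lambda w$, so $u\le w$. If $(\lambda+\mathcal N)v\ge f$, then $\mathcal N\min\{v,w\}\ge f-\lambda w$, so $w\le v$. ∎

The point of the next lemma is that its conclusion holds at *every* maximum point.

**Lemma 2.4.** *Suppose that $\mathcal N$ has the comparison property. Let $u$ be a subsolution of $\min\{\mathcal Nw,\ w-g\}=0$, where $g\in\mathcal C(\mathsf K)$, and let $\mathcal Nv\ge0$. If $m:=\max(u-v)>0$, then $u\le g$ on $\{u-v=m\}$.*

*Proof.* Suppose that $u(x)-v(x)=m$ and $u(x)>g(x)$. For some $\eta>0$ the open set $O:=\{g<v+m-\eta\}$ contains $x$. Take $\chi$ from (T1), and let $t>0$ be so small that $t(1+\|\chi\|)\le\eta$ and $\omega:=\omega_\chi(t)<\infty$. Put
$$u_t:=u-t\chi,\qquad M:=\max(u_t-v)\ge m.$$

We have $\min\{u,g\}-t\chi+t\le v+m$. On $O$ this follows from the choice of $t$, and outside $O$ from $\chi\ge1$. By (T2) there is a continuous $\zeta$ with

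$$\max\big\{u_t,\ \min\{u,g\}-t\chi+t\big\}\le\zeta\le v+M. \tag{2.3}$$

Choose $z\in\mathcal D$ with $\zeta-t<z\le\zeta-t/2$, and then $\lambda\ge 2\|\mathcal Nz\|/t$. We claim that $\bar u:=\max\{u_t,z\}$ satisfies

$$(\lambda+\mathcal N)\bar u\le\lambda\zeta+\omega. \tag{2.4}$$

Let $\phi$ touch $\bar u$ from above at $y$.

If $\bar u(y)=z(y)$, then $\mathcal N\phi(y)\le\mathcal Nz(y)$. Hence
$$(\lambda+\mathcal N)\phi(y)\le\lambda\zeta(y)-\lambda t/2+\|\mathcal Nz\|\le\lambda\zeta(y).$$

Otherwise $u_t(y)>z(y)>\zeta(y)-t$, and (2.3) forces $u(y)>g(y)$. Since $\phi+t\chi$ touches $u$ from above at $y$, we get $\mathcal N\phi(y)\le\omega$. Also $\phi(y)=u_t(y)\le\zeta(y)$. This proves (2.4).

Set $c:=(\lambda M+\omega)/(\lambda+\delta)$. By (2.2) and (2.3),
$$(\lambda+\mathcal N)(v+c)\ge\lambda v+(\lambda+\delta)c\ge\lambda\zeta+\omega.$$
Lemma 2.3 yields $\bar u\le v+c$. So $M\le c$, that is, $\delta M\le\omega$. Therefore $\delta m\le\omega_\chi(t)$ for all small $t>0$, a contradiction. ∎

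**Theorem 2.1.** *Let $\mathsf K$ be compact and let Assumptions 2.1 and 2.2 hold. Suppose that $\mathcal N$ has the comparison property and that $\mathsf G$ has no free loop. Then comparison holds for (2.1), and (2.1) has exactly one viscosity solution $w\in\mathcal C(\mathsf K)$.*

*Proof.* Let $u$ be a subsolution and $v$ a supersolution, and suppose that $m:=\max(u-v)>0$. For each continuous $\xi\ge u$, the function $u$ is a subsolution for the fixed obstacle $\mathsf G\xi$. Lemma 2.4 gives $u\le\mathsf G\xi$ on $\{u-v=m\}$. Taking the infimum over $\xi$ shows that $(u,v)$ is a free loop, which is excluded.

So comparison holds, and uniqueness follows. In Lemma 2.2 we now have $W\le W_*$. Hence $W$ is a continuous solution. ∎

**Remark 2.1.** Without convexity one cannot allow $\delta=0$. Let $\mathsf K$ be a point, $a=1$, $\mathsf Fu=\min\{u,1\}$ and $\mathsf G\equiv0$. Then (1.2) holds with $w_+=2$, $p_1=1$ and $p_2=0$, but every $w\in[0,1]$ is a solution.

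### 2.2. Verifying the two conditions

**Proposition 2.1.** *Suppose that $\mathcal N$ satisfies Definition 2.1(i).*

*(i) If $\mathcal N(\mathcal D)$ is dense in $\mathcal C(\mathsf K)$, then $\mathcal N$ has the comparison property.*

*(ii) Suppose that, for some $b\in[0,1)$ and $b'\ge0$,*
$$\|\mathsf F\phi-\mathsf F\psi\|\le b\|\mathcal A(\phi-\psi)\|+b'\|\phi-\psi\|\qquad(\phi,\psi\in\mathcal D). \tag{2.5}$$
*Then $\mathcal N$ is proper, $\omega_\chi(t)\le C_\chi t$, and $\mathcal N$ has the comparison property.*

*Proof.* (i) Let $\mathcal Nu\le f$ and $\mathcal Nv\ge f$, and choose $\phi\in\mathcal D$ with $\|\mathcal N\phi-f\|\le\varepsilon$. If $m:=\max(u-\phi)>0$ is attained at $x$, then
$$f(x)\ge\mathcal N(\phi+m)(x)\ge f(x)-\varepsilon+\delta m.$$
Thus $u\le\phi+\varepsilon/\delta$. Likewise $v\ge\phi-\varepsilon/\delta$. Let $\varepsilon\to0$.

(ii) The bound on $\omega_\chi$ is immediate. Let $\overline{\mathcal D}$ be the full domain of the generator, with the graph norm. By (2.5), $\mathsf F$ extends to a Lipschitz map on $\overline{\mathcal D}$. We may assume $\delta\le a$. For $t\in[0,1]$, the operator
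$$\Phi_t:=a-\mathcal A-t\mathsf F=(1-t)(a-\mathcal A)+t\mathcal N$$
satisfies Definition 2.1(i). Hence $\delta\|\phi-\psi\|\le\|\Phi_t\phi-\Phi_t\psi\|$ on $\mathcal D$, and on $\overline{\mathcal D}$ by continuity. Together with (2.5) this gives
$$(1-b)\|\mathcal A(\phi-\psi)\|\le\Big(1+\frac{a+b'}{\delta}\Big)\|\Phi_t\phi-\Phi_t\psi\|.$$

So whenever $\Phi_t:\overline{\mathcal D}\to\mathcal C(\mathsf K)$ is onto, its inverse is Lipschitz with a constant independent of $t$. The equation $\Phi_{t+s}\phi=f$ then reads $\phi=\Phi_t^{-1}(f+s\mathsf F\phi)$. The right side is a contraction for $0\le s\le s_0$, with $s_0>0$ independent of $t$. Since $\Phi_0$ is onto, so is $\Phi_1$. As $\mathcal D$ is a core, $\mathcal N(\mathcal D)$ is dense, and (i) applies. ∎

In particular, (ii) applies with $b=0$ to every monotone $\mathsf F$ on $\mathcal C(\mathsf K)$ that satisfies the first inequality of (1.2) with $p_1<a$.

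**Remark 2.2.** Part (ii) fails for $b=1$. Represent the circle as $(0,1]$, and take
$$\mathcal D=\mathcal C^1,\qquad \mathcal A\phi=\phi',\qquad \mathsf F\phi=(\mu-1)\phi',\qquad \mu(x)=\sqrt{x(1-x)}.$$
Then $\mathcal N\phi=a\phi-\mu\phi'$ is proper, and (2.5) holds with $b=1$. Let $s(x):=\int_0^xdy/\mu(y)$, so that $s(1)=\pi$. Put
$$v:=-\sin2s,\qquad u:=v+\varepsilon e^{as},\qquad f:=av+2\cos2s,$$
where $0<\varepsilon ae^{a\pi}<2$. On the circle, $v$ and $f$ are continuous and $u$ is upper semicontinuous. Both $u$ and $v$ solve $\mathcal Nw=f$ classically on $(0,1)$.

At the remaining point, $v(x)\sim-4\sqrt x$ as $x\downarrow0$, and $u(x)-u(1)\sim c\sqrt{1-x}$ as $x\uparrow1$, with $c>0$. So no test function touches $v$ from below or $u$ from above there. Thus $\mathcal Nu\le f$ and $\mathcal Nv\ge f$, although $u>v$.

We turn to $\mathsf G$. Call it *star-shaped* if for each $R>0$ there are $z\in\mathcal C(\mathsf K)$ and $\kappa>0$ such that

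$$\mathsf G\big((1-t)u+tz\big)\le(1-t)\mathsf Gu+t(z-\kappa)\qquad(\|u\|\le R,\ 0\le t\le1). \tag{2.6}$$

A convex $\mathsf G$ satisfying Assumption 2.2 is star-shaped, with $z=w_+$. Section 3 gives a class of non-convex examples.

**Proposition 2.2.** *A star-shaped $\mathsf G$ satisfying Assumption 2.2 has no free loop.*

*Proof.* Let $(u,v)$ be a free loop, with $m$ and $L$ as in Definition 2.3. Take $z,\kappa$ for $R=\|u\|+1$. Let $\ell:=\max_L(u-z)$, attained at $x\in L$, and put $u_s:=u+s(u-z)$.

The compact set $\{u-z\ge\ell+\kappa/2\}$ does not meet $L$, so $u-v$ stays a positive distance below $m$ on it. Hence, for small $s>0$,
$$\|u_s\|\le R,\qquad u_s\le v+m',\qquad\text{where } m':=m+s(\ell+\kappa/2)>0.$$
By (T2) and truncation, there is a continuous $\xi$ with $u_s\le\xi\le v+m'$ and $\|\xi\|\le R$. Then
$$\mathsf G\xi(x)\le\mathsf G(\xi-m')(x)+m'\le v(x)+m'=u_s(x)+s\kappa/2.$$

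On the other hand, $(\xi+sz)/(1+s)\ge u$. So (2.6) gives
$$(1+s)u(x)\le(1+s)\mathsf G^*u(x)\le\mathsf G\xi(x)+s(z(x)-\kappa).$$
This says that $\mathsf G\xi(x)\ge u_s(x)+s\kappa$, a contradiction. ∎

### 2.3. Necessity of the two conditions

For $z\in\mathcal C(\mathsf K)$ define the translate $\mathsf G^zu:=\mathsf G(u+z)-z$. Translation preserves Assumption 2.2, convexity, and the absence of free loops.

**Theorem 2.2.**

*(i) A proper $\mathcal N$ has the comparison property if and only if comparison holds for $\min\{\mathcal Nw-f,\ w-g\}=0$ for all $f,g\in\mathcal C(\mathsf K)$.*

*(ii) Let $\mathsf K$ be compact and metrisable, let $a>0$, and let $\mathsf G$ satisfy Assumption 2.2. Then $\mathsf G$ has no free loop if and only if comparison holds for*
$$\min\{aw-\mathcal Aw,\ w-\mathsf G^zw\}=0 \tag{2.7}$$
*for every Feller generator $\mathcal A$ on $\mathsf K$ and every $z\in\mathcal C(\mathsf K)$.*

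*Proof.* Both "only if" statements follow from Theorem 2.1, using Proposition 2.1 for (ii). For the converse in (i), take for $g$ a constant below the given supersolution.

For the converse in (ii), let $(u,v)$ be a free loop and $d$ a metric on $\mathsf K$. Define
$$\rho(x):=\min\Big\{\frac m2,\ \min_{y\in\mathsf K}\big[(v-u+m)(y)+d(x,y)\big]\Big\}.$$
This function is continuous, vanishes exactly on $L$, and satisfies $u-m+\rho\le v$. By (T2), choose a continuous $z$ with $u-m+\rho\le z\le v$. Put $h:=m-\rho$. Then $z+h\ge u$ and $v-z\ge0$, with equality in both on $L$.

Dugundji's theorem [22] provides a positive linear operator $\Pi$ on $\mathcal C(\mathsf K)$ with $\Pi1=1$, such that $\Pi\phi$ extends $\phi|_L$ and depends only on $\phi|_L$. Put $q:=ah/\rho$ outside $L$, and
$$\mathcal P_t\phi:=\Pi\phi+e^{-qt}(\phi-\Pi\phi),$$
where the last term is $0$ on $L$. Since $\phi-\Pi\phi$ vanishes on $L$, this defines a semigroup of positive operators on $\mathcal C(\mathsf K)$ that fix the constants. It is strongly continuous by Dini's theorem. Its generator satisfies $\mathcal A\phi=0$ on $L$ and $\mathcal A\phi=q(\Pi\phi-\phi)$ elsewhere.

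The function $h$ is a subsolution of (2.7). On $L$ we have $h=u-z\le\mathsf G(z+h)-z=\mathsf G^zh$. If $\phi$ touches $h$ from above at $x\notin L$, then $\Pi\phi\ge m$, so $\mathcal A\phi(x)\ge q(x)\rho(x)=a\phi(x)$.

The function $v-z$ is a supersolution. Its obstacle inequality is $v\ge\mathsf G_*v$. If $\phi$ touches it from below at $x$, then $\Pi\phi\le0\le\phi(x)$, so $\mathcal A\phi(x)\le0\le a\phi(x)$.

On $L$ we have $h=m>0=v-z$, so comparison fails. ∎

### 2.4. The iterative scheme

We split $\mathcal N$ into a part $\mathcal N_0$ that is kept and a remainder that is approximated and frozen.

**Assumption 2.3.**

*(i) $\mathcal N_0$ is proper, with constant $\delta_0$, and has the comparison property.*

*(ii) $\lambda_n\ge0$, $\mathsf B_n:\mathcal C(\mathsf K)\to\mathcal C(\mathsf K)$, and $\lambda_n+\mathsf B_n$ is monotone. For some $p\in[0,\delta_0)$, $\mathsf B_n(u+c)\le\mathsf B_nu+pc$ for all $n$, $u$ and $c\ge0$.*

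*(iii) $\mathsf B_n(\phi+c_n)\to\mathcal N_0\phi-\mathcal N\phi$ uniformly, whenever $\phi\in\mathcal D$ and the constants $c_n$ tend to $0$.*

*(iv) $\sum_n(1+\lambda_n)^{-1}=\infty$.*

Given $w_n\in\mathcal C(\mathsf K)$, let $w_{n+1}$ be the viscosity solution of

$$\min\big\{(\lambda_n+\mathcal N_0)w-(\lambda_n+\mathsf B_n)w_n,\ w-\mathsf Gw_n\big\}=0. \tag{2.8}$$

By Lemma 2.3 and Theorem 2.1 it exists, and comparison holds for (2.8).

The choice $\mathcal N_0=\mathcal N$, $\mathsf B_n=0$, $\lambda_n=0$ freezes only the obstacle. If instead $\mathcal N_0=a-\mathcal A$ and $\mathsf K$ is metrisable, the $\mathsf B_n$ approximate $\mathsf F$, and Theorem A gives

$$w_{n+1}(x)=\sup_\tau\mathbf E^x\Big[\int_0^\tau e^{-(a+\lambda_n)s}(\lambda_n+\mathsf B_n)w_n(X(s))\,ds+e^{-(a+\lambda_n)\tau}\mathsf Gw_n(X(\tau))\Big]. \tag{2.9}$$

For $\lambda_n=0$ and $\mathsf B_n=\mathsf F$ this is the algorithm of [1].

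**Theorem 2.3.** *Under the hypotheses of Theorem 2.1 and Assumption 2.3, $w_n\to w$ uniformly for every $w_0\in\mathcal C(\mathsf K)$.*

*Proof.* **Step 1: bounds.** By (iii), the sequences $\mathsf B_nw_+$ and $\mathsf B_n0$ are bounded. Since $p<\delta_0$, there is $C>0$ such that $-C\le w_0\le w_++C$ and, for all $n$,
$$\mathcal N_0(-C)\le\mathsf B_n(-C),\qquad \mathcal N_0(w_++C)\ge\mathsf B_n(w_++C).$$
Induction and comparison for (2.8) give $-C\le w_n\le w_++C$. Define
$$\overline w:=\inf_k\Big(\sup_{n\ge k}w_n\Big)^*,\qquad \underline w:=\sup_k\Big(\inf_{n\ge k}w_n\Big)_*.$$
By compactness, every continuous $\xi$ satisfies

$$\limsup_n\max(w_n-\xi)=\max(\overline w-\xi),\qquad \limsup_n\max(\xi-w_n)=\max(\xi-\underline w). \tag{2.10}$$

**Step 2: $\overline w$ is a subsolution.** Suppose not, and take $\psi,\xi,\eta$ from Lemma 2.1(i). Put $M_n:=\max(w_n-\psi)$. By (2.10), $\limsup M_n=0$ and $w_n\le\xi+o(1)$.

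We claim that, along a subsequence,

$$M_{n+1}\to0,\qquad(1+\lambda_n)(M_n-M_{n+1})^+\to0. \tag{2.11}$$

Otherwise there are $\varepsilon>0$ and $n_0$ such that, for $n\ge n_0$,
$$M_{n+1}>-\varepsilon\quad\Longrightarrow\quad M_n\ge M_{n+1}+\frac{\varepsilon}{1+\lambda_n}.$$
There are arbitrarily large $k$ with $M_k>-\varepsilon$. Working backwards from such a $k$ gives $M_{n_0}\ge-\varepsilon+\varepsilon\sum_{n=n_0}^{k-1}(1+\lambda_n)^{-1}$, which contradicts (iv).

Along the subsequence (2.11), put $c_n:=\max\{M_n,M_{n+1}\}$, so that $c_n\to0$. Let $x_n$ maximise $w_{n+1}-\psi$. Then $\xi(x_n)\ge\psi(x_n)-o(1)$. For large $n$ it follows that $\mathcal N\psi(x_n)>\eta$ and $\psi(x_n)>\mathsf G\xi(x_n)+\eta$. Since $\mathsf Gw_n\le\mathsf G\xi+o(1)$, we also have $w_{n+1}(x_n)>\mathsf Gw_n(x_n)$.

Test (2.8) with $\psi+M_{n+1}$. Using $w_n\le\psi+c_n$ and the monotonicity in (ii), we get
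$$\mathcal N_0(\psi+M_{n+1})(x_n)\le\mathsf B_n(\psi+c_n)(x_n)+\lambda_n(c_n-M_{n+1}).$$
By (i), (iii) and (2.11), $\mathcal N\psi(x_n)\le o(1)$. This is a contradiction.

**Step 3: $\underline w$ is a supersolution.** Suppose that $\mathcal N\underline w\ge0$ fails. Take $\psi,\xi,\eta$ from Lemma 2.1(ii), and put $M_n:=\max(\psi-w_n)$. Choose a subsequence and $c_n$ as in Step 2. At maximum points $x_n$ of $\psi-w_{n+1}$ we eventually have $\mathcal N\psi(x_n)<-\eta$. But (2.8) gives
$$\mathcal N_0(\psi-M_{n+1})(x_n)\ge\mathsf B_n(\psi-c_n)(x_n)-\lambda_n(c_n-M_{n+1}),$$
so $\mathcal N\psi(x_n)\ge-o(1)$, again a contradiction.

If $\xi\le\underline w$ is continuous, (2.10) gives $w_{n+1}\ge\mathsf Gw_n\ge\mathsf G\xi-o(1)$. Hence $\underline w\ge\mathsf G_*\underline w$.

Theorem 2.1 now yields $\overline w\le w\le\underline w$. Take $\xi=w$ in (2.10) to conclude. ∎

**Remark 2.3.** Condition (iv) cannot be weakened. In (2.9), suppose that $\lambda_n>0$, $\mathsf B_n(u+c)=\mathsf B_nu$ and $\mathsf G(u+c)=\mathsf Gu+c$. Adding $1$ to $w_0$ raises every iterate by at least $\prod_n\lambda_n/(a+\lambda_n)$. This product is positive when (iv) fails.

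**Theorem 2.4.** *In Theorem 2.3, suppose that $\lambda_n=0$ and $\mathsf B_n=\mathsf B$ for all $n$. Suppose also that the moduli of $\mathcal N_0$ satisfy $\omega_\chi(t)\le C_\chi t$ and that $\mathsf G$ is star-shaped. Then there is $\gamma\in(0,1)$ such that $\|w_n-w\|=O(\gamma^n)$ for every $w_0$.*

*Proof.* Write $w_{n+1}=\mathcal Tw_n$. By comparison, $\mathcal T$ is monotone and $\mathcal T(u+c)\le\mathcal Tu+c$ for $c\ge0$. So $\mathcal T$ is continuous, and Theorem 2.3 gives $\mathcal Tw=w$.

Take $z,\kappa$ from (2.6) with $R=\|w\|+1$. Choose $\chi_0\in\mathcal D$ with $\|\chi_0-(z-w)\|\le\kappa/4$. Set $\chi:=\chi_0+C$, where $C\ge\kappa+\|\chi_0\|$ is so large that

$$\delta_0(C-\kappa/2)-C_{\chi_0}\ge p(C+\|\chi_0\|). \tag{2.12}$$

Fix $t_0\in(0,1]$ with $t_0\|z-w\|\le1$. For $0<t\le t_0$ put $y_\pm:=w\pm t(\chi-\kappa/2)$. By (2.6) and $\mathsf Gw\le w$,
$$\mathsf G(w+t\chi)\le(1-t)w+t(z-\kappa)+t(C+\kappa/4)\le y_+.$$
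Next apply (2.6) to $u=w-t(z-w)$ with weight $t/(1+t)$. This gives
$$\mathsf G(w-t\chi)\ge(1+t)\mathsf Gw-t(z-\kappa)-t(C+\kappa/4),$$
and the right side is at least $y_-$ on $\{w=\mathsf Gw\}$.

Since $\mathcal N_0w\ge\mathsf Bw$, (2.2) and (2.12) give
$$\mathcal N_0y_+\ge\mathsf Bw+tp\|\chi\|\ge\mathsf B(w+t\chi).$$
In the same way, $\mathcal N_0y_-\le\mathsf B(w-t\chi)$ at touching points where $w>\mathsf Gw$. Comparison therefore yields $\mathcal T(w+t\chi)\le y_+$ and $\mathcal T(w-t\chi)\ge y_-$.

Put $\gamma:=1-\kappa/(2\|\chi\|)$. We have shown that $|u-w|\le t\chi$ implies $|\mathcal Tu-w|\le\gamma t\chi$. Since $\chi\ge\kappa$, Theorem 2.3 gives $|w_n-w|\le t_0\chi$ for some $n$. The result follows by induction. ∎

We now return to the setting of [1], where $\mathsf E$ need not be compact and $p_1=a$ is allowed.

**Corollary 2.1.** *Let $\mathsf F,\mathsf G:\mathcal C_b(\mathsf E)\to\mathcal C_b(\mathsf E)$ be monotone and satisfy (1.2). Suppose that $\mathsf G$ is convex, and that either $\mathsf F$ is convex or $p_1<a$. Then $\mathcal T:=\mathcal T_{\mathsf F,\mathsf G}$ has a unique fixed point, and its iterates converge geometrically from every starting point. The fixed point is the unique viscosity solution of (1.1) in $\mathcal C_b(\mathsf E)$ in the sense of [1].*

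*Proof.* Let $\mathsf K$ be the Stone–Čech compactification of $\mathsf E$, so that $\mathcal C(\mathsf K)=\mathcal C_b(\mathsf E)$. By Theorem A and (1.2), the operator $\mathcal T$ satisfies Assumption 2.2.

We check that $\mathcal T$ is star-shaped. If $\mathsf F$ is convex, so is $\mathcal T$. Suppose that $p_1<a$. Let $\|u\|\le R$, $z:=w_++C$ and $y:=(1-t)u+tz$. Since $\mathsf F$ is $p_1$-Lipschitz, for $C=C(R)$ large we have
$$\mathsf Fy\le\mathsf Fu+tp_1\|z-u\|\le(1-t)\mathsf Fu+t(\mathsf Fw_++aC).$$
Also $\mathsf Gy\le(1-t)\mathsf Gu+t(\mathsf Gw_++C)$. Therefore
$$\mathcal Ty\le(1-t)\mathcal Tu+t(\mathcal Tw_++C)\le(1-t)\mathcal Tu+t(z-\kappa).$$

For all large $M$ we have $\mathcal T(-M)\ge-M$. To see this, take $\tau=0$ if $p_2<1$ and $\tau=\infty$ if $p_1<a$.

Now apply Propositions 2.1 and 2.2 and Theorems 2.1 and 2.4 with the zero generator, $\mathcal D=\mathcal C(\mathsf K)$, $\mathcal N_0\phi=\mathcal N\phi=a(\phi+M)$, and $\mathcal T$ as the obstacle operator. The equation is $w=\max\{-M,\mathcal Tw\}$, and for $w_0\ge-M$ the scheme is $w_n=\mathcal T^nw_0$. As $M$ is arbitrarily large, the claims on $\mathcal T$ follow. By Theorem A, its fixed points are exactly the viscosity solutions of [1]. ∎

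## 3. Application 1: Min–max impulse operators

Suppose that an opponent responds to each intervention. Let $I,J$ be nonempty compact metric spaces, and let $\Gamma:\mathsf K\times I\times J\to\mathsf K$ and $k:\mathsf K\times I\times J\to\mathbb R$ be continuous. Define

$$\mathsf Gu(x):=\max_{\alpha\in I}\min_{\beta\in J}\big[u(\Gamma(x,\alpha,\beta))-k(x,\alpha,\beta)\big]. \tag{3.1}$$

This operator is monotone and commutes with constants, but is in general not convex. A *chain* is a sequence $x_{n+1}=\Gamma(x_n,\alpha_n,\beta_n)$, and its costs are $k(x_n,\alpha_n,\beta_n)$.

**Proposition 3.1.** *Let $\mathcal N$ be proper with the comparison property, and let (3.1) satisfy Assumption 2.2. The conclusions of Theorem 2.1 hold under each of the following conditions.*

*(i) For some $z\in\mathcal C(\mathsf K)$ and $\kappa>0$, $k(x,\alpha,\beta)\ge z(\Gamma(x,\alpha,\beta))-z(x)+\kappa$ everywhere. In this case $\mathsf G$ is star-shaped.*

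*(ii) Along every infinite chain, the partial sums of the costs are unbounded.*

*(iii) Every infinite chain visits finitely many states, and no simple cycle has total cost zero.*

*Proof.* Under (i), inequality (2.6) holds for each $(\alpha,\beta)$ separately, hence for $\mathsf G$. Proposition 2.2 applies.

For (ii) and (iii), suppose that $(u,v)$ is a free loop, and let $x\in L$. As $\xi$ runs over the continuous majorants of $u$, the sets
$$\Big\{\alpha:\ \min_\beta\big[\xi(\Gamma(x,\alpha,\beta))-k(x,\alpha,\beta)\big]\ge u(x)\Big\}$$
are nonempty, closed and directed downwards. So they have a common point $\alpha$. Since $u$ is the infimum of these $\xi$,
$$u(\Gamma(x,\alpha,\beta))-k(x,\alpha,\beta)\ge u(x)\quad\text{for all }\beta.$$

The same compactness argument, with the continuous minorants of $v$, gives a $\beta$ such that $y:=\Gamma(x,\alpha,\beta)$ satisfies $v(y)-k(x,\alpha,\beta)\le v(x)$. Subtracting, $(u-v)(y)\ge m$. Hence $y\in L$ and both inequalities are equalities.

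Repeating this, we obtain an infinite chain whose costs are $u(x_{n+1})-u(x_n)$. Their partial sums are bounded, and their sum over any cycle is zero. This contradicts both (ii) and (iii). ∎

Condition (i) contains the case of a positive fixed cost, with $z=0$. Condition (iii) is the loop condition of switching games [10, 11], and it allows costs of both signs.

## 4. Application 2: Perturbations of infinite activity

### 4.1. Main result

Let $\mathsf K$ be metrisable and $I,J$ as in Section 3. Consider

$$\mathsf F\phi:=\max_{\alpha\in I}\min_{\beta\in J}\big[\mathcal B^{\alpha\beta}\phi+f^{\alpha\beta}\big]. \tag{4.1}$$

**Assumption 4.1.**

*(i) The operators $\mathcal B^{\alpha\beta}$ are linear on $\mathcal D$, and $\mathcal B^{\alpha\beta}\phi\le0$ at global maximum points of $\phi$. For some $b<1$ and $b'$, $\|\mathcal B^{\alpha\beta}\phi\|\le b\|\mathcal A\phi\|+b'\|\phi\|$ for all $\alpha,\beta,\phi$.*

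*(ii) For $\varepsilon\in(0,1)$ there are $\lambda(\varepsilon)\ge0$ and linear operators $\mathcal B^{\alpha\beta}_\varepsilon$ on $\mathcal C(\mathsf K)$ such that $\mathcal B^{\alpha\beta}_\varepsilon1=0$ and $\lambda(\varepsilon)+\mathcal B^{\alpha\beta}_\varepsilon$ is positive. For $\phi\in\mathcal D$, $\sup_{\alpha,\beta}\|\mathcal B_\varepsilon^{\alpha\beta}\phi-\mathcal B^{\alpha\beta}\phi\|\to0$ as $\varepsilon\to0$.*

*(iii) The functions $f^{\alpha\beta}(x)$, $\mathcal B^{\alpha\beta}\phi(x)$ and $\mathcal B_\varepsilon^{\alpha\beta}u(x)$ are continuous in $(x,\alpha,\beta)$.*

Let $\mathsf F_\varepsilon$ be (4.1) with $\mathcal B_\varepsilon^{\alpha\beta}$ in place of $\mathcal B^{\alpha\beta}$. Choose $\varepsilon_n\to0$ with $\sum_n(1+\lambda(\varepsilon_n))^{-1}=\infty$. This can always be arranged by repeating each value often enough.

**Proposition 4.1.** *Let Assumptions 4.1 and 2.2 hold, and suppose that $\mathsf G$ has no free loop. Then (1.1) has a unique viscosity solution in $\mathcal C(\mathsf K)$. For every $w_0$ it is the uniform limit of the stopping problems (2.9), with $\mathsf B_n=\mathsf F_{\varepsilon_n}$ and $\lambda_n=\lambda(\varepsilon_n)$.*

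*Proof.* We have $\mathsf F\phi-\mathsf F\psi\le\max_{\alpha,\beta}\mathcal B^{\alpha\beta}(\phi-\psi)$. This gives Definition 2.1(i) with $\delta=a$, and also (2.5). Assumption 2.3 holds with $\mathcal N_0=a-\mathcal A$ and $p=0$. Apply Proposition 2.1 and Theorems 2.1 and 2.3. ∎

### 4.2. Examples

In the first two examples, $f^{\alpha\beta}(x)$ is any continuous function on $\mathsf K\times I\times J$.

**4.2.1. Controlled jumps over an arbitrary Feller process.** Let $\nu$ be a measure on $(0,\infty)$ with $\int(1\wedge s)\,\nu(ds)<\infty$. Let $q^{\alpha\beta}(x,s)\in[0,1]$ be jointly continuous, and put
$$\mathcal B^{\alpha\beta}\phi(x):=\int_0^\infty(\mathcal P_s\phi-\phi)(x)\,q^{\alpha\beta}(x,s)\,\nu(ds).$$
We have $\|\mathcal P_s\phi-\phi\|\le\min\{s\|\mathcal A\phi\|,2\|\phi\|\}$. So Assumption 4.1(i) holds with $b=\int_{(0,r]}s\,\nu(ds)$ for small $r$. For (ii), integrate only over $s>\varepsilon$ and take $\lambda(\varepsilon)=\nu((\varepsilon,\infty))$. Part (iii) follows by dominated convergence. The mass of $\nu$ may be infinite, and no structure is required of $X$.

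**4.2.2. Lévy-type operators with continuous coefficients.** Let $\mathcal A=\frac12\Delta$ on $\mathsf K=\mathbb R^d\cup\{\infty\}$, with $\mathcal D=\mathcal C_c^\infty+\mathbb R$. On $\mathbb R^d$ put
$$\mathcal B^{\alpha\beta}\phi(x):=\mu^{\alpha\beta}(x)\cdot\nabla\phi(x)+\int\big(\phi(x+y)-\phi(x)-\nabla\phi(x)\cdot y\,\mathbf 1_{|y|\le1}\big)q^{\alpha\beta}(x,y)\,\nu(dy).$$
Here $\mu$ is bounded, $q\in[0,1]$, and both are jointly continuous. We assume $\int(1\wedge|y|^\theta)\,\nu(dy)<\infty$ for some $\theta\in(1,2)$. If $d=1$ we allow $\theta=2$, that is, every Lévy measure.

The interior gradient estimates for Poisson's equation [23, Section 3.4], and Taylor's formula when $d=1$, give for $|y|\le1$ and $\eta>0$
$$|\phi(x+y)-\phi(x)-\nabla\phi(x)\cdot y|\le C|y|^\theta(\|\Delta\phi\|+\|\phi\|),\qquad \|\nabla\phi\|\le\eta\|\Delta\phi\|+C_\eta\|\phi\|.$$
Split the integral at a small radius and then take $\eta$ small. This proves Assumption 4.1(i), with $b$ arbitrarily small.

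To define $\mathcal B_\varepsilon^{\alpha\beta}$, delete the jumps with $|y|\le\varepsilon$. The remaining first order term is $\mu_\varepsilon\cdot\nabla\phi$, where $\mu_\varepsilon:=\mu-\int_{\varepsilon<|y|\le1}y\,q\,d\nu$. Replace it by
$$\frac{\phi(x+h\mu_\varepsilon)-\phi(x)}h,\qquad h:=\frac{\varepsilon}{1+\sup|\mu_\varepsilon|^2}.$$
The total error is at most $\frac12\|D^2\phi\|\big(\varepsilon+\int_{|y|\le\varepsilon}|y|^2d\nu\big)$. So (ii) holds with $\lambda(\varepsilon)=\nu(|y|>\varepsilon)+1/h$.

By dominated convergence, $\mathcal B^{\alpha\beta}\phi$ and $\mathcal B^{\alpha\beta}_\varepsilon u$ are jointly continuous and vanish at infinity uniformly in $\alpha,\beta$. This gives (iii). Thus Proposition 4.1 applies with no Lipschitz or Hölder condition on $\mu$ or $q$.

**4.2.3. The perpetual put for any Lévy process.** Let $Y$ be any real Lévy process, with Gaussian coefficient $\sigma\ge0$. Take $\mathsf K=[-\infty,\infty]$ with absorbing end points, and let $\mathcal D$ be the smooth functions whose derivative has compact support. Let $\mathcal A\phi=\frac12\sigma^2\phi''$, let $\mathsf F$ be the rest of the generator of $Y$, and let $\mathsf G\equiv(S-e^x)^+$ with strike $S>0$.

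Every Lévy generator maps $\mathcal D$ into $\mathcal C_0(\mathbb R)$, and has $\mathcal C_c^\infty$ as a core on $\mathcal C_0(\mathbb R)$ [24, Theorem 31.5]. Hence $a-\mathcal A$ and $\mathcal N$ are proper and have dense range in $\mathcal C(\mathsf K)$. Proposition 2.1(i) gives the comparison property, even if $\sigma=0$.

The approximations of 4.2.2 satisfy Assumption 2.3. By Theorems A and 2.3, the stopping problems (2.9) for the Gaussian part converge uniformly to
$$\sup_\tau\mathbf E^x\big[e^{-a\tau}(S-e^{Y(\tau)})^+\big].$$
This removes the restriction to finite activity recorded in [1, Remark 4.1].

## Conclusion

On a compact space, and under Assumptions 2.1 and 2.2, the well-posedness of (1.1) follows from two separate conditions: comparison for the equation without obstacle, and the absence of free loops in $\mathsf G$. Neither convexity nor boundedness of $\mathsf F$ is needed. Iterated optimal stopping remains available for perturbations of infinite activity if they are approximated slowly enough.

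We have not obtained a rate for the scheme with $\lambda_n\to\infty$. For the min–max operators we have studied the equation only, and have not identified its solution with the value of a game.
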